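# EXIT: Exact Iterated Transformations in Eight Rounds for Continuous, Strictly Increasing Conditional Distribution Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transformation model applies a monotone function to the response and subtracts an additive function of the predictors. We ask whether finitely many repetitions of this operation can leave a residual that is exactly independent of the predictors. We show that eight rounds suffice, for predictors in a cube of any dimension, whenever the conditional distribution function is jointly continuous and strictly increasing on a common interval. The response transformations are continuous, the predictor transformations are bounded and monotone, and only relevant predictors appear. Five rounds do not suffice, even for a cubic regression with Gaussian noise. For predictors with a positive density, we also drop continuity in the predictors, characterize when some finite number of rounds suffices, and show that ten rounds then do. These are existence results at the population level. The rounds must be chosen jointly, and the transformations cannot in general be smooth.

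## CCS CONCEPTS

•**Mathematics of computing → Regression analysis;** *Distribution functions; Nonparametric representations;* •**Computing methodologies → Feature selection;**

## KEYWORDS

Additive model, conditional distribution, monotone transformation, optimal transformation, superposition theorem

## 1 INTRODUCTION

The complete answer to a regression problem is the conditional distribution of the response $Y$ given the predictors $\mathbf X=(X_1,\dots,X_p)$. Its distribution function $F(y|x)$ has $p+1$ arguments, so practical methods replace it with something built from functions of one variable. Box and Cox [1] transform the response. Breiman and Friedman [2] transform all the variables and work with the residual

$$h(Y)-\sum_{j=1}^p f_j(X_j). \tag{1}$$

When $h$ is invertible and this residual is independent of $\mathbf X$, the transformations and the residual law determine $F$. For most joint distributions, no choice of transformations achieves independence.

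Huang and Zhu [6] made $h$ monotone and the additive part sparse in their method SPOT. They observed that one such fit generally misses part of the dependence, suggested that transformations could be applied iteratively to recover the rest, and left this for future work. Their suggestion raises a basic question. If (1) is treated as a new response and the operation is repeated, can the process end after finitely many rounds with no dependence left?

There are two reasons to expect a negative answer. Firstly, only one real number passes from each round to the next, and it must remain an increasing function of $Y$. There is no second variable in which to accumulate interactions. Secondly, a round adds only $p+1$ univariate functions, whereas $F$ may contain interactions of every order, which may differ at every quantile.

In this article, we show that the answer is positive and that the number of rounds is an absolute constant. If $\mathbf X$ lies in a cube and $F$ is jointly continuous and strictly increasing in $y$ on a common interval, then eight rounds suffice. We call the resulting representation EXact Iterated Transformations, or EXIT. We also show that five rounds can fail. For every $p\ge3$, the worst-case number of rounds over this class is therefore six, seven or eight.

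Several lines of work are related to EXIT. The transform $F(Y|\mathbf X)$ of Rosenblatt [13] gives an independent residual in one step, but uses the multivariate function itself. Conditional transformation models [5] add bivariate functions of $(y,x_j)$. Regression by composition [4, 7] composes prescribed families of transformations whose parameters depend on the predictors. Kolmogorov's theorem [10] writes a continuous function of $p+1$ variables exactly as a sum of $2p+3$ univariate functions of additive indices, and one index is enough if the inner functions may jump [14]. The outer functions in these theorems are not monotone, so they do not give a sequence of invertible transformations of the response.

The closest results come from normalizing flows and from transformation groups. Teshima et al. [15] proved that coupling flows are universal approximators. Koehler et al. [9] obtained approximation in Wasserstein distance with three affine couplings whose coefficients are multivariate functions, and exact representation at constant depth for linear maps. Le Roux and Mann [11] showed that for any sequence of increasing homeomorphisms of the line, there are ten homeomorphisms in which the $n$th term is a word of length at most $14n+12$.

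EXIT differs from these results in two ways. Firstly, it represents a whole continuum of maps exactly, at a length independent of the distribution and of $p$. Secondly, it uses only addition and monotone univariate functions. Exactness is the main difficulty, since two rounds already approximate $F$ uniformly.

Our proof borrows three devices. These are the compress-and-offset encoding used in [9], the category approach to superpositions [8], and the product argument of Pettis [12]. The new ingredient is a pair of disjoint invariant Cantor sets, which allows an existing chain to be corrected without making it longer.

Section 2 fixes notation, and Section 3 describes the construction. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Complete proofs are in the supplementary materials after the references.

## 2 NOTATIONS AND ASSUMPTIONS

The vector $\mathbf X$ takes values in $[0,1]^p$, and $Y$ takes values in an open interval $\mathcal Y$, bounded or not. Throughout, we assume that for almost every $x$, the function $F(\cdot|x)$ is an increasing homeomorphism from $\mathcal Y$ onto $(0,1)$.

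A *link* is a continuous, strictly increasing real function on $\mathbb R$, or on $\mathcal Y$ if it is applied first. We write $\tau_t(y)=y+t$, denote composition by juxtaposition, and use $\|\cdot\|$ for the supremum norm.

Let $\mathcal H$ be the group of increasing homeomorphisms of $\mathbb R$ that commute with $\tau_1$. It is a topological group under uniform convergence. The metric $\|g-h\|+\|g^{-1}-h^{-1}\|$ is complete and gives the same topology.

Let $\Omega=\Omega_1\times\dots\times\Omega_p$, where each $\Omega_j=\{0,1\}^{\mathbb N}$ has the product topology and the lexicographic order. Its points stand for binary expansions of the predictors. The continuous maps $x\mapsto T_x$ from $\Omega$ to $\mathcal H$ form a topological group $\mathcal G$ under pointwise composition, with metric $\sup_x\|T_x-T'_x\|$.

## 3 EXACT ITERATED TRANSFORMATIONS

A *chain with $L$ rounds* consists of links $h_k$ and real Borel *components* $f_{kj}$. Its residuals are

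$$R_0=Y,\qquad R_k=h_k(R_{k-1})-f_k(\mathbf X),\qquad f_k(x)=\sum_{j=1}^pf_{kj}(x_j), \tag{2}$$

for $k=1,\dots,L$. Write $R_L=\mathcal R_{\mathbf X}(Y)$. The chain is *exact* if $R_L$ is independent of $\mathbf X$. Its *support* is the set of $j$ for which some $f_{kj}(X_j)$ is not almost surely constant.

Let $G$ be the distribution function of $R_L$. Each $\mathcal R_x$ is continuous and strictly increasing, so exactness is equivalent to

$$F(y|x)=G(\mathcal R_x(y))\quad\text{for almost every }x\text{ and all }y. \tag{3}$$

For such $x$, the interval $\mathcal R_x(\mathcal Y)$ equals $\{0<G<1\}$, and $G$ maps it homeomorphically onto $(0,1)$.

### 3.1 Two-Round Blocks

A *block parameter* is a triple $\beta=(\phi,\psi,a)$. Here $\phi,\psi\in\mathcal H$, and $a=(a_1,\dots,a_p)$ consists of continuous nondecreasing functions $a_j:\Omega_j\to\mathbb R$. With $a(x)=\sum_ja_j(x_j)$, the corresponding *block* is

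$$B^\beta_x=\phi^{-1}\,\tau_{-a(x)}\,\psi\,\tau_{a(x)}\,\phi. \tag{4}$$

A block takes two rounds, because $\phi^{-1}$ can be merged with the next link. Its inverse is the block obtained by replacing $\psi$ with $\psi^{-1}$.

Let $\Theta$ be the space of pairs $\theta=(\beta_1,\beta_2)$, with the topology of uniform convergence and a compatible complete metric. The map $M(\theta)=B^{\beta_2}B^{\beta_1}$ is continuous from $\Theta$ to $\mathcal G$.

### 3.2 Cantor Skeletons

An *$N$-skeleton* is a nonempty, perfect, nowhere dense set $K\subset\mathbb R$ with $K+1/N=K$. Its *gaps* are the components of its complement. Each has length at most $1/N$. A block parameter is *adapted* to $K$ if $\psi(K)=K$ and every $a_j$ takes values in $N^{-1}\mathbb Z$. In that case every $B_x^\beta$ preserves $\phi^{-1}(K)$.

An adapted block can be edited freely between the points of this set. We compress most of each gap into a short interval and let the additive shift move it to a separate slot for each small cell of predictor values. The link $\psi$ can then treat each slot differently. However intricate the edit is, the parameters change by at most $1/N$.

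One block cannot be edited on its own skeleton. Two blocks with disjoint skeletons can together approximate every sufficiently small edit. In precise terms, for every nonempty open $U\subset\Theta$, the set

$$\mathcal O(U)=\operatorname{int}\overline{M(U)}$$

is nonempty (Lemma A.3).

### 3.3 EXIT Construction

Fix an increasing homeomorphism $\lambda:\mathcal Y\to(1/3,2/3)$. We encode $F(\cdot|x)$ by the map $T_x\in\mathcal H$ that satisfies

$$T_x(\lambda(y))=\{1+F(y|x)\}/3 \tag{5}$$

and is the identity on the rest of $[0,1]$. Algorithm 1 alternates between two pairs of blocks. It is an infinite construction used to prove existence.

**Algorithm 1** EXIT Alternating Construction

> **Input:** $T\in\mathcal G$. Initialize $U=U'=\Theta$.
>
> For $k=1,2,\dots$, perform (I) and (II):
>
> **(I)** Choose a nonempty open $U_+$ of diameter below $2^{-k}$, with closure in $U$, such that $M(U_+)\subset\mathcal O(U)\cap\mathcal O(U')T$. Replace $U$ by $U_+$.
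>
> **(II)** Choose a nonempty open $U'_+$ of diameter below $2^{-k}$, with closure in $U'$, such that $M(U'_+)T\subset\mathcal O(U)\cap\mathcal O(U')T$. Replace $U'$ by $U'_+$.
>
> **Output:** the limits $\theta,\theta'$ of the two nested sequences. They satisfy $T=M(\theta')^{-1}M(\theta)$.

## 4 THEORETICAL PROPERTIES

Our main result needs one condition.

**Assumption 1.** The function $F(y|x)$ is jointly continuous on $\mathcal Y\times[0,1]^p$. For every $x$, it is an increasing homeomorphism from $\mathcal Y$ onto $(0,1)$.

This holds whenever the conditional density is positive and jointly continuous. It places no restriction on the distribution of $\mathbf X$.

**THEOREM 4.1.** *Under Assumption 1, for every $p$, there is an exact chain with eight rounds and bounded monotone components. It depends only on $F$, and (3) holds for every $x$ and $y$. It can be chosen with $f_{2k}=-f_{2k-1}$ for $k=1,\dots,4$.*

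Thus $4p$ monotone transformations of the predictors, eight links and one residual law describe the entire conditional distribution. The representation also identifies the relevant variables without assuming a transformation model.

**COROLLARY 4.2.** *Suppose that Assumption 1 holds and $\mathbf X$ has a positive density. Let $S$ be the set of $j$ for which $F$ is not constant in $x_j$. Then every exact chain has support containing $S$, and some exact chain with eight rounds has support equal to $S$.*

Continuity in $x$ can be weakened to the following condition. It is the virtual continuity of Vershik et al. [16], stated for conditional distributions.

**Assumption 2.** For each $j$, there are disjoint compact sets $C_{j,0},C_{j,1},\dots$ whose union contains $X_j$ almost surely. Some version of $F$ has the properties in Assumption 1 with the cube replaced by each product $C_{1,m_1}\times\dots\times C_{p,m_p}$.

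**THEOREM 4.3.** *Under the standing assumption of Section 2, suppose that $\mathbf X$ has a positive density. The following are equivalent:*

*(1) there is an exact chain with finitely many rounds;*

*(2) there is an exact chain with ten rounds;*

*(3) Assumption 2 holds.*

*When $p=1$, all three statements hold.*

In this setting, rounds beyond the tenth add no new distributions. The next theorem limits how far the constants can be reduced. Let $(X_0,\mathbf V,\mathbf W)$ be uniform on $[0,1]\times[0,1]^{100}\times[0,1]^{100}$, and let

$$Y=\sum_{j=1}^{50}V_jW_j+X_0\sum_{j=51}^{100}V_jW_j+\epsilon, \tag{6}$$

where $\epsilon\sim N(0,1)$ is independent of the predictors.

**THEOREM 4.4.** *Model (6) has no exact chain with five or fewer rounds. For every $p\ge3$, the same is true of some model $Y=g(\mathbf X)+\epsilon$ with continuous $g$, uniform $\mathbf X$ and independent Gaussian noise.*

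The lower bound allows arbitrary Borel components and arbitrary links. Finally, some irregularity is necessary for any bound that is independent of $p$. Let $b_1,\dots,b_p$ be nonzero smooth functions with disjoint compact supports in $(0,1)$ and $|b_j'|\le1/2$.

**PROPOSITION 4.5.** *Let $\mathbf X$ be uniform and $F(y|x)=y+\sum_jx_jb_j(y)$ for $0<y<1$. Every exact chain with bounded components and fewer than $p$ rounds has both a discontinuous component and a link that is not locally Lipschitz.*

The transformations in Theorem 4.1 are square integrable, as in [2]. Proposition 4.5 shows that they cannot always lie in smoothness classes such as those of [6].

## 5 EXAMPLES

### 5.1 Limits of Iteration

**Example 1.** (Greedy fitting) Let $X_1,X_2$ be independent and uniform. Give $Y$ the conditional density $1+\frac12\cos\{2\pi(y+x_1+x_2)\}$ on $(0,1)$. Then $Y$ is independent of each predictor separately, so the best additive fit to every centered, square integrable $h(Y)$ is zero. Repeatedly fitting optimal transformations removes no dependence. Theorem 4.1 nevertheless gives an exact chain, so the rounds must be chosen jointly.

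**Example 2.** (Threshold interaction) With the same predictors, let $Y=I(X_1>X_2)+\epsilon$ with independent Gaussian noise. For any sets as in Assumption 2, some $C_{1,m}\cap C_{2,m'}$ has positive measure. Let $t$ be a density point of this intersection. Both regimes have positive measure in every relative neighborhood of $(t,t)$, so no version of $F$ is continuous there. By Theorem 4.3, no finite chain is exact.

### 5.2 Consequences for Related Models

**Example 3.** (Causal direction) Under smoothness conditions, a one-round model for $Y$ given $X$ generically rules out such a model for $X$ given $Y$ [17]. At eight rounds, with the regularity of Theorem 4.1, this asymmetry disappears. Every positive continuous density on $[0,1]^2$ has an exact chain in both directions.

**Example 4.** (Normalizing flows) Given a positive continuous density on $[0,1]^d$, apply Theorem 4.1 to coordinates $d,d-1,\dots,2$, each conditionally on the preceding coordinates. This writes the Rosenblatt transform exactly with $8(d-1)$ additive shifts of single coordinates, separated by univariate monotone maps.

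## 6 CONCLUSIONS

For a jointly continuous, strictly increasing conditional distribution function on a cube, eight rounds of monotone additive transformations capture all the dependence and use only the relevant predictors. Five rounds can fail. We have not determined whether the optimal constant is six, seven or eight. We also do not know whether continuous components suffice when the number of rounds may grow with $p$. The results give no estimator or convergence rate, and regularized joint estimation of the rounds is a natural next problem.

## SUPPLEMENTARY MATERIALS

### A Proofs of Theorem 4.1 and Corollary 4.2

**LEMMA A.1.** *Let $(\phi,\psi,a)$ be a block parameter and $K$ an $N$-skeleton. There is a parameter $(\phi,\psi',a')$ adapted to $K$ with*

$$\|a_j'-a_j\|\le2/N,\qquad\|\psi'-\psi\|\le\omega_\psi(1/N)+1/N,$$

*where $\omega_\psi$ is the modulus of continuity of $\psi$.*

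*Proof.* Partition $\Omega_j$ into cylinders of a common length on which $a_j$ oscillates by at most $1/N$. On each cylinder, let $a_j'$ be the minimum of $a_j$ rounded down to $N^{-1}\mathbb Z$. Then $a_j'$ is continuous and nondecreasing.

Call a point of $K$ *two-sided* if it is not an endpoint of a gap. All but countably many points of $K$ are two-sided. Fix one, $z_0$, and put $z_k=z_0+k/N$.

Each interval $[z_l,z_{l+1})$ contains finitely many of the points $\psi(z_k)$ and infinitely many two-sided points. Replace the former, in order and with period one, by two-sided points of the same interval. This gives a strictly increasing sequence with $z'_{k+N}=z'_k+1$ and $|z_k'-\psi(z_k)|\le1/N$.

Both $K\cap[z_k,z_{k+1}]$ and $K\cap[z'_k,z'_{k+1}]$ are Cantor sets containing the endpoints of their intervals. Any two such sets are matched by an increasing homeomorphism of the intervals. Joining these homeomorphisms with period one gives $\psi'$, which satisfies the stated bound. ∎

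**LEMMA A.2.** *Let $\beta=(\phi,\psi,a)$ be adapted to an $N$-skeleton $K$. Let $P\in\mathcal G$ satisfy $P_x=B_x^\beta$ on $\phi^{-1}(K)$ for all $x$. Then $P$ is a limit of blocks whose parameters satisfy*

$$\|\phi'-\phi\|,\ \ \|\psi'-\psi\|,\ \ \|a_j'-a_j\|\ \le\ 1/N.$$

*Proof.* We will take $\phi'=\sigma\phi$ with $\|\sigma-\mathrm{id}\|\le1/N$. Conjugation by $\phi$ is continuous on $\mathcal G$, so we may assume $\phi=\mathrm{id}$. Fix $\eta>0$.

*Cells.* Partition $\Omega$ into $q=2^{np}$ cells according to the first $n$ digits of each coordinate. For large $n$, the function $a$ is constant on each cell, and $P$ varies by less than $\eta$ there. For each cell $c$, let $P_c$ be the value of $P$ at one of its points. Writing $x_{jk}$ for the $k$th digit of $x_j$, define

$$\iota_j(x_j)=2^{n(j-1)}\sum_{k=1}^n2^{n-k}x_{jk},\qquad\iota(x)=\sum_j\iota_j(x_j).$$

Each $\iota_j$ is continuous and nondecreasing, and $\iota$ numbers the cells bijectively by $0,\dots,q-1$.

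Choose a set $D\subset\mathbb R\setminus K$, with period one and finitely many points per period, such that every $P_c$ increases by less than $\eta$ between consecutive points of $D$. Since $P_c(K)=K$, the set

$$E=\Big(D\cup\bigcup_cP_c(D)\Big)+N^{-1}\mathbb Z$$

is disjoint from $K$. It has finitely many points per period.

*Slots.* Let $m_J$ be the midpoint of a gap $J$. Choose $t>0$ with $qt<|J|/2$ for every gap that meets $E$. Choose $\sigma\in\mathcal H$ that commutes with $\tau_{1/N}$, fixes $K$ pointwise, and maps $E\cap J$ into $(m_J,m_J+t)$ for each such gap. Put $a_j'=a_j+t\iota_j$.

We want $\psi'$ to agree with $\psi$ on $K$ and to satisfy

$$\psi'\big(\sigma(y)+a'(c)\big)=\sigma(P_cy)+a'(c)\qquad\text{for all cells }c\text{ and }y\in D. \tag{7}$$

To see that this is possible, let $J$ be the gap containing $y+a(c)$. The map $\tau_{a(c)}P_c\tau_{-a(c)}$ agrees with $\psi$ on $K$, so $P_cy+a(c)$ lies in the gap $\psi(J)$. Since $\sigma$ commutes with $\tau_{a(c)}$, the argument and the prescribed value in (7) lie respectively in

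$$m_J+t\big(\iota(c),\iota(c)+1\big)\subset J\qquad\text{and}\qquad m_{\psi(J)}+t\big(\iota(c),\iota(c)+1\big)\subset\psi(J).$$

Hence the arguments and the values are both ordered lexicographically by $(J,\iota(c),y)$. The prescriptions are therefore strictly increasing and compatible with $\psi|_K$. They commute with $\tau_1$, and there are finitely many per period. Linear interpolation in the affected gaps, with $\psi$ unchanged elsewhere, defines $\psi'\in\mathcal H$.

*Error.* By (7), the block with parameter $(\sigma,\psi',a')$ agrees with $P_c$ on $D$ whenever $x\in c$. By monotonicity it is within $\eta$ of $P_c$, and so within $2\eta$ of $P_x$. The parameter bounds hold because $\sigma$ preserves each gap, $\psi'(J)=\psi(J)$ for each gap, and $qt\le1/N$. ∎

Take the identity block and a $1$-skeleton inside $[0,1/3]+\mathbb Z$. Lemma A.2, applied to (5), then gives the two-round approximation mentioned in the Introduction.

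**LEMMA A.3.** *(a) If $U\subset\Theta$ is nonempty and open, then $\mathcal O(U)\ne\emptyset$.*

*(b) If $T\in\mathcal G$ and every $T_x$ fixes $[0,1/3]$ pointwise, then $T\in\mathcal O(\Theta)$.*

*Proof.* We first record a standard fragmentation argument. Let $Z_1,Z_2$ be disjoint nonempty closed sets of period one, at distance $\rho>0$. Suppose that $e\in\mathcal G$ satisfies $\sup_x\|e_x-\mathrm{id}\|<\rho/2$.

Define $u_x$ to be the identity on $Z_1$, equal to $e_x$ on the closed $\rho/2$-neighborhood of $Z_2$, and affine on the remaining intervals. This map is continuous and strictly increasing, and $\|u_x-u_{x'}\|\le\|e_x-e_{x'}\|$. Thus $u\in\mathcal G$. The neighborhood contains $e_x^{-1}(Z_2)$, so $v=eu^{-1}$ fixes $Z_2$ pointwise. We have obtained

$$e=vu,\qquad u_x|_{Z_1}=\mathrm{id},\qquad v_x|_{Z_2}=\mathrm{id}. \tag{8}$$

(a) Take a point of $U$, and let $\phi_1,\phi_2$ be the first entries of its two block parameters. Let $K_1$ be any $N$-skeleton. The set $\phi_2\phi_1^{-1}(K_1)+N^{-1}\mathbb Z$ is a union of $N$ closed nowhere dense sets. Its complement therefore contains an interval and, being $1/N$-periodic, an $N$-skeleton $K_2$. The sets $Z_i=\phi_i^{-1}(K_i)$ are disjoint.

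Use Lemma A.1 to adapt the two blocks to $K_1$ and $K_2$, and call the results $B^1$ and $B^2$. For large $N$, all parameters within $1/N$ of the adapted ones belong to $U$. For $e$ near the identity, (8) gives

$$B^2eB^1=(B^2v)(uB^1).$$

The first factor agrees with $B^2$ on $Z_2$. The second agrees with $B^1$ on $Z_1$, because $B^1_x(Z_1)=Z_1$. Applying Lemma A.2 to each factor shows that $B^2eB^1\in\overline{M(U)}$. These products fill a neighborhood of $B^2B^1$.

(b) Take two identity blocks and two disjoint $1$-skeletons $Z_1,Z_2\subset[0,1/3]+\mathbb Z$. For $e$ near the identity, write $eT=v(uT)$. Lemma A.2 applies to both factors, so $eT\in\overline{M(\Theta)}$. ∎

**PROPOSITION A.4.** *If $T\in\mathcal G$ and every $T_x$ fixes $[0,1/3]$ pointwise, then $T$ is a product of four blocks.*

*Proof.* We show that the open set $O=\mathcal O(U)\cap\mathcal O(U')T$ is nonempty throughout Algorithm 1. Initially it contains $T$, by Lemma A.3(b) applied to $T$ and to the identity.

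Suppose that $O\neq\emptyset$. Since $O\subset\overline{M(U)}$, it meets $M(U)$. By continuity of $M$, the set $U_+$ in step (I) exists. By Lemma A.3(a), $\mathcal O(U_+)$ is a nonempty open subset of $\overline O$. It therefore meets $O$, and hence $\mathcal O(U')T$. The argument for step (II) is the same, because right multiplication by $T$ is a homeomorphism.

By completeness, the two nested sequences shrink to points $\theta$ and $\theta'$. By continuity, the sets $\overline{M(U)}$ and $\overline{M(U')}T$ shrink to $M(\theta)$ and $M(\theta')T$. They intersect at every stage, so $M(\theta)=M(\theta')T$. The inverse of a block is a block, and the claim follows. ∎

*Proof of Theorem 4.1.* Define $T_x$ by (5). Monotone functions that converge pointwise to a continuous limit on a compact interval converge uniformly. Assumption 1 therefore makes $x\mapsto T_x$ continuous.

Pull this map back to $\Omega$ by binary expansion, and apply Proposition A.4 to obtain parameters $(\phi_k,\psi_k,a^k)$, $k=1,\dots,4$. Assign to each $x_j\in[0,1]$ its lexicographically least binary expansion. This assignment is increasing, so each $a_j^k$ becomes a bounded nondecreasing function on $[0,1]$.

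Set $h_1=\phi_1\lambda$ and $h_{2k-1}=\phi_k\phi_{k-1}^{-1}$ for $k=2,3,4$. For $k=1,\dots,4$, set

$$h_{2k}=\psi_k,\qquad f_{2k-1}=-a^k,\qquad f_{2k}=a^k.$$

Then, for all $x$ and $y$,

$$\mathcal R_x(y)=\phi_4\big(\{1+F(y|x)\}/3\big).$$

Since $F(Y|\mathbf X)$ is uniform and independent of $\mathbf X$, the chain is exact and (3) holds everywhere. ∎

*Proof of Corollary 4.2.* If $j$ is outside the support of an exact chain, (3) shows that $F(y|x)$ agrees almost everywhere with a function not involving $x_j$. By continuity, $j\notin S$. Conversely, Theorem 4.1 applied to $\mathbf X_S$ gives an exact chain with support contained in $S$. The case $S=\emptyset$ is trivial. ∎

### B Proof of Theorem 4.3

Statement (2) clearly implies (1).

*(1) implies (3).* By Lusin's theorem, there are disjoint compact sets $C_{j,m}$ of total measure one, on each of which $f_{1j},\dots,f_{Lj}$ are continuous. Replace each set by the support of Lebesgue measure restricted to it. The points $x$ satisfying equation (3) are then dense in every product $C_m=\prod_jC_{j,m_j}$.

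The function $\mathcal R_x(y)$ is jointly continuous for $x\in C_m$. Links extend continuously to the endpoints of their domains, with values in $[-\infty,\infty]$. Thus the endpoints of $\mathcal R_x(\mathcal Y)$ also depend continuously on $x\in C_m$. It follows that $\mathcal R_x(\mathcal Y)=\{0<G<1\}$ throughout $C_m$. Hence $G(\mathcal R_x(y))$ is the required version of $F$.

*(3) implies (2).* Every nonempty compact metric space is a continuous image of $\{0,1\}^{\mathbb N}$, and choosing least preimages gives a Borel right inverse. Proposition A.4 therefore applies to continuous families on any finite product of compact metric spaces, with Borel components.

Let $\widehat C_j$ be the disjoint union of the $C_{j,m}$, compactified by one point at infinity. Interleaving binary digits gives an injective, integer-valued function

$$n(m)=\sum_j\nu_j(m_j)\ge\max_jm_j.$$

Let $\kappa$ be an increasing homeomorphism of $\mathbb R$ that fixes the integers and maps each $[n+1/3,n+2/3]$ onto the concentric interval of length $2^{-|n|}/3$.

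For $x\in C_m$, define $T_x$ by (5) and put $n=n(m)$. Let $\widetilde T_x\in\mathcal H$ agree with $\kappa T_x\kappa^{-1}$ on $[n,n+1]$. This map fixes $[0,1/3]$ pointwise and is within $2^{-n}$ of the identity. Setting $\widetilde T_x=\mathrm{id}$ when some coordinate is infinite therefore gives a continuous family on $\prod_j\widehat C_j$. It is a product of four blocks. On $[0,1]$,

$$T_x=\tau_{-n}\,\kappa^{-1}\,\widetilde T_x\,\kappa\,\tau_n.$$

Since $n$ is an additive Borel function of $x$, the map $T_x\lambda$ is a chain with ten rounds. It is exact by (5).

When $p=1$, Lusin's theorem applied to the measurable map $x\mapsto T_x$ gives Assumption 2. ∎

### C Proof of Theorem 4.4

Write (6) as $Y=g(X_0,\mathbf V,\mathbf W)+\epsilon$. Shorter chains can be padded with identity rounds, so suppose that a five-round chain is exact. We use only that each $f_k$ is a sum of three Borel functions, one each of $x_0$, $v$ and $w$. By (3), there is a link $H$ with

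$$\mathcal R_x(y)=H(y-g(x))\quad\text{for almost every }x\text{ and all }y. \tag{9}$$

**Step 1: a local normal form.** For each of the three groups of variables, choose a point in the support of the joint law of that group and its five component functions. Subtract the resulting constants from the components and from $g$, absorbing them into the links and $H$. For every $\gamma>0$, there is then a product set $E_0\times E\times E'$ of positive measure on which $g$ and all fifteen component functions have absolute value below $\gamma$.

Put $k_j=h_j\cdots h_1$. Letting $\gamma\to0$ in (9) gives $H=k_5$. Extend the restriction of $k_j$ to $[-4,4]$ to an increasing homeomorphism $\bar k_j$ of $\mathbb R$, and define

$$\Psi^j_t=\bar k_j^{-1}\tau_t\bar k_j.$$

This one-parameter group preserves the Stieltjes measure $\mu_j=d\bar k_j$, which has full support.

Fix $\gamma<1/100$ so small that $|\Psi^j_t(y)-y|<1/100$ whenever $|y|\le4$ and $|t|\le3\gamma$. With $a_j=-f_j(x)$, equation (9) becomes

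$$\Psi^5_{a_5}\Psi^4_{a_4}\Psi^3_{a_3}\Psi^2_{a_2}\Psi^1_{a_1}(y)=y-g(x),\qquad|y|\le3, \tag{10}$$

almost everywhere on $E_0\times E\times E'$.

By Fubini's theorem, there are distinct $x_0,x_0'\in E_0$ at which (10) holds for almost every $(v,w)\in E\times E'$. From now on, $a_j$ and $g$ denote functions of $(v,w)$ evaluated at $x_0$. At $x_0'$ they become $a_j+\delta_j$ and $g'$. By additivity, the $\delta_j$ are constants.

**Step 2: a forbidden sign pattern.** For constants $|r|\le0.1$, $|s|\le1$ and $|z|\le2$, define the following functions of $(v,w)$:

$$y_0=\Psi^1_{-a_1}(s),\qquad y_1=\Psi^1_{-a_1-\delta_1}\Psi^2_{-\delta_2}(s),$$

$$u_0=\Psi^5_{a_5}\Psi^4_{a_4}(r),\qquad u_1=\Psi^5_{a_5+\delta_5}\Psi^4_{a_4+\delta_4}\Psi^3_{\delta_3}(r),\qquad u_*=\Psi^5_{a_5+\delta_5}(z).$$

By (10) and monotonicity, both $y_0-g-u_0$ and $y_1-g'-u_1$ have the sign of $\Psi^3_{a_3}\Psi^2_{a_2}(s)-r$. Put

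$$D_0=y_0-g-u_0,\qquad D_1=y_1-g'-u_*,\qquad A=\{\Psi^4_{a_4+\delta_4}\Psi^3_{\delta_3}(r)\ge z\}.$$

The set $A$ is exactly the set where $u_1\ge u_*$. Hence, almost everywhere,

$$D_0>0\Rightarrow D_1>0\ \text{ on }A,\qquad D_1>0\Rightarrow D_0>0\ \text{ off }A. \tag{11}$$

**Step 3: continuous densities.** We claim that $r$ can be chosen so that the following holds for all $s$ and $z$. Restrict Lebesgue measure on $E\times E'$ to $A$ or to its complement. Its images under

$$(D_0,D_1),\qquad(D_0,\,y_1-g'),\qquad(g+u_0,\,g')$$

have continuous densities, bounded uniformly in $s$ and $z$. Below, $C$ denotes constants independent of $s$, $z$, $n$ and $\xi$.

We first approximate by functions that are constant on product cells. Write $a_j=\alpha_j(v)+\alpha_j'(w)$, and let $n\ge2$ be a power of two. For $j=1,4,5$, split $E$ into $n$ sets of equal measure, ordered by $\alpha_j$, so that $\alpha_j\in[t_{i-1},t_i]$ on the $i$th set. Split $E'$ likewise, with endpoints $t'_l$. For a bounded monotone function $\vartheta$, the oscillation of $\vartheta(a_j)$ on cell $(i,l)$ is at most

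$$|\vartheta(t_i+t'_l)-\vartheta(t_{i-1}+t'_{l-1})|. \tag{12}$$

These bounds telescope along each of the $2n-1$ diagonals, so their average is at most $C/n$. This applies to $y_0$, $y_1$, $u_*$ and the indicator of $A$.

Refine the partitions for $j=4$ by cutting the values of $\alpha_4$ and $\alpha'_4$ at multiples of $1/n$. This leaves at most $2n$ pieces on each side. The common refinement over $j=1,4,5$ has at most $2n^3$ pieces on each side.

To handle $u_0$, write it as $Q(\rho+a_4,a_5)$, where $\rho=k_4(r)$ and $Q(\rho,c)=\Psi^5_c\bar k_4^{-1}(\rho)$. The function $Q$ is continuous and increasing in both arguments. On a refined cell, $a_4$ lies in an interval $[b,b+2/n]$ with $|b|\le1$. Also $a_5$ lies in the interval $[c^-,c^+]$ supplied by the partition for $j=5$. The oscillation of $u_0$ is at most

$$Q(\rho+b+2/n,c^+)-Q(\rho+b,c^-).$$

Its integral over $\rho\in I=k_4([-0.1,0.1])$ is at most

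$$C/n+\bar Q(c^+)-\bar Q(c^-),\qquad\text{where }\ \bar Q(c)=\int_{I+[-1,1]}Q(\rho,c)\,d\rho.$$

Let $e_n(\rho)$ be the mean oscillation of $u_0$ over the cells, weighted by their measures. Applying (12) to the monotone function $\bar Q$ gives $\int_Ie_n\le C/n$. Thus $\sum_n\sqrt n\,e_n(\rho)$, summed over powers of two, is finite for almost every $\rho$. Fix such a $\rho$ and the corresponding $r$.

Now $y_0,y_1,u_0,u_*$ and the indicator of $A$ are all within $Cn^{-1/2}$ in $L^1$ of functions constant on the product cells.

We next use a continuous form of the discrepancy bound for inner products; compare [3]. Let $q_1,q_2$ be the two bilinear sums in (6). Since $x_0\ne x_0'$,

$$\xi_1g+\xi_2g'=\eta_1q_1+\eta_2q_2+\text{constant},\qquad\max(|\eta_1|,|\eta_2|)\ge|\xi|/C.$$

By Plancherel's theorem, the kernel $e^{i\eta v\cdot w}$ on $\mathbb R^{50}\times\mathbb R^{50}$ has $L^2$ operator norm $(2\pi/|\eta|)^{25}$. Apply this to the sum with the larger coefficient, and integrate over the remaining variables by Cauchy–Schwarz. For every product cell $J\times J'$, we get

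$$\Big|\int_{J\times J'}e^{i(\xi_1g+\xi_2g')}\Big|\le C|\xi|^{-25}\sqrt{|J|\,|J'|}.$$

The sum of the square roots over all cells is at most $2n^3$. The Fourier transform of each measure in the claim is therefore bounded by

$$C(1+|\xi|)n^{-1/2}+Cn^3|\xi|^{-25}.$$

For $|\xi|\ge2$, take $n$ of order $|\xi|^7$. The bound becomes $C|\xi|^{-5/2}$, which is integrable at infinity in $\mathbb R^2$. Fourier inversion proves the claim.

**Step 4: averaging.** By (11), each of the two densities of $(D_0,D_1)$, on and off $A$, vanishes on an open quadrant. By continuity, both vanish at the origin. With $\chi_\varepsilon=(2\varepsilon)^{-1}I_{[-\varepsilon,\varepsilon]}$, it follows that

$$\int_{E\times E'}\chi_\varepsilon(D_0)\,\chi_\varepsilon(y_1-g'-u_*)\longrightarrow0\qquad(\varepsilon\to0),$$

for all $s,z$, with a uniform bound.

Integrate over $z\in[-2,2]$ with respect to $\mu_5$. For fixed $(v,w)$, the map $z\mapsto u_*$ preserves $\mu_5$. Its range contains $[-1.9,1.9]$, while $|y_1-g'|<1.1$. Fubini's theorem and dominated convergence give

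$$\int\pi_s(0,u)\,\mu_5(du)=0,$$

where $\pi_s$ is the continuous, compactly supported density of $(D_0,y_1-g')$. Since $\mu_5$ has full support, $\pi_s(0,\cdot)\equiv0$. Consequently

$$\int_{E\times E'}\chi_\varepsilon(y_0-g-u_0)\longrightarrow\int\pi_s(0,u)\,du=0$$

for every $s$, again with a uniform bound.

Integrate over $s\in[-1,1]$ with respect to $\mu_1$. The map $s\mapsto y_0$ preserves $\mu_1$. Its range contains $[-0.9,0.9]$, while $|g+u_0|<0.2$. The same argument gives $\int\pi\,d\mu_1=0$, where $\pi$ is the continuous density of $g+u_0$. Hence $\pi\equiv0$. But $\pi$ has integral $|E|\,|E'|>0$, which is a contradiction.

For the second assertion, let $\zeta:[0,1]\to[0,1]^{100}$ be a Hilbert curve. It is continuous, preserves Lebesgue measure, and is injective outside a null set. Substitute

$$(X_0,\mathbf V,\mathbf W)=(X_1,\zeta(X_2),\zeta(X_3))$$

in (6). Borel functions of $X_2$ and $X_3$ are almost surely Borel functions of $\mathbf V$ and $\mathbf W$, respectively. Any further predictors can be fixed by Fubini's theorem. The proof above then applies unchanged. ∎

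### D Proof of Proposition 4.5

Choose $y_j$ with $b_j(y_j)\neq0$. By (3), for almost every $x$,

$$\big(\mathcal R_x(y_j)\big)_{j\le p}=\Big(G^{-1}\big(y_j+x_jb_j(y_j)\big)\Big)_{j\le p}. \tag{13}$$

The right side is a homeomorphism of $[0,1]^p$ onto a nondegenerate box. The left side is $\Lambda(f(x))$, where $f=(f_1,\dots,f_L)$ and $\Lambda:\mathbb R^L\to\mathbb R^p$ is a continuous map determined by the links.

If all components are continuous, then (13) holds everywhere. Thus $f$ is a continuous injection of $[0,1]^p$ into $\mathbb R^L$, and invariance of domain gives $L\ge p$.

If all links are locally Lipschitz, so is $\Lambda$. The image under $\Lambda$ of a closed ball containing the range of $f$ is compact and has Hausdorff dimension at most $L$. By (13) it contains a dense subset of the box, and hence the whole box. Again $L\ge p$. ∎
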